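# Locally Private Probabilistic Counters: the Trade-off between Memory and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Bojko, Grining and Klonowski showed that classical probabilistic counters, which use $O(\log\log N)$ bits, are differentially private after sufficiently many increments, if the Adversary sees only the final value. They left open what can be done in the local model, where the Adversary also reads the messages of the $N$ users. We study this question for $\varepsilon\le1$, a constant relative error and a constant probability of success.

For every fixed $\eta>0$, we construct a locally private counter with $O(\log\log N)$ bits whose additive error is $N^{2/3+\eta}/\varepsilon$ on every fixed input. It uses a clock and a public random seed, which are independent of the data and are not charged to its memory. In the same model, the optimal additive error of an $(\varepsilon,0)$-private counter with $S$ states is $\min\{N,\ \varepsilon^{-1}\max\{N^{2/3}S^{-1/3},N^{1/2}\}\}$ up to a factor $N^\eta$, provided that $S$ exceeds a suitable power of $\log N$. Without a clock, the term $N^{2/3}S^{-1/3}$ becomes $N/S$.

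## 1 Introduction

A probabilistic counter estimates the number of events, up to a constant relative error, in exponentially less memory than an exact counter. Bojko, Grining and Klonowski [4] proved that the randomness which saves this memory also protects privacy. For example, the Morris Counter after $n$ increment requests is $(O(1/n),0.00033)$-differentially private. A server can therefore run a private yes/no survey among $N$ users with $O(\log\log N)$ bits.

That guarantee requires a trusted server and secret channels. The conclusions of [4] propose moving to the local model, in which users randomise their own answers. This paper determines how much of the memory saving survives the move.

The obstacle is noise. Users who answer *no* must now send messages which resemble those of the other users. The signal is a small difference between two large counts, and a constant relative error in either count destroys it. We show that this obstacle is fatal for every counter which, like those of [4], applies the same update rule at all times. With $O(\log\log N)$ bits and pure privacy, its additive error is at least $N/(\log N)^{O(1)}$.

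The answer changes if the server knows the serial number of the current user and has access to a public seed. Neither depends on the answers, so one copy of each serves any number of counters. The server can then keep a long running sum without storing most of its digits. Each digit determines *which part of the stream is being read*, so it can be recovered later from the clock. A counter built in this way has error $N^{2/3+\eta}/\varepsilon$, and the exponent $2/3$ cannot be lowered.

### 1.1 Paper structure and results

In the following summary, $\varepsilon\le1$, the relative error is a fixed constant, and the probability of success is $0.9$.

- We construct the **Cascade Counter**. Given a clock, a public seed and $S\ge(\ln N)^{C(\eta)}$ states, it is locally $(\varepsilon,0)$-private and has additive error $N^\eta\varepsilon^{-1}\max\{N^{2/3}S^{-1/3},N^{1/2}\}$ on every fixed input (Theorem 1). This is our main contribution.
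- We prove a lower bound which determines the optimal error for such $S$ up to the factor $N^\eta$, also when $\delta>0$ (Theorem 2).
- For counters without a clock and with at least $C(\ln N)^2$ states, we determine the optimal error up to a factor $O((\ln N)^2)$ (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 define privacy and the counters, and Section 5 describes the survey. The theorems are formulated in Section 6, discussed in Section 7 and proved in Section 8. Section 9 lists open questions. Two routine arguments are left to the appendix.

## 2 Previous and Related Work

**Local and pan-privacy.** Randomised response is due to Warner [19]. With unlimited memory, the optimal additive error of locally private counting has order $\sqrt N$ for constant $\varepsilon$ [2, 8]. Amin, Joseph and Mao [1] showed that pure privacy against repeated intrusions into the server's memory is equivalent to sequentially interactive local privacy. These results do not restrict the number of states. Epasto, Lyu and Manurangsi [10] prove memory lower bounds for other private streaming tasks.

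**Probabilistic counters and privacy.** The Morris Counter was introduced in [15] and analysed in [11]. Nelson and Yu [16] give optimal space bounds for approximate counting. Inherent privacy of counters is the subject of [4], and Dickens, Thaler and Ting [9] prove it for a wide class of cardinality sketches. In both papers the server receives the true data.

**Testing a coin with small memory.** The closest earlier result is due to Braverman, Garg and Zamir [6]. They consider branching programs which decide the sign of a bias $N^{-c}$ from $N$ i.i.d. tosses. Logarithmic width suffices for $c<1/3$, and polynomial width is necessary for $c>1/3$. Our exponent $2/3$ is this threshold, and we do not claim the threshold as new. The idea of nesting bias amplifiers so that their widths add also comes from this line of work [6, 7]. See [5] for the regime $c=1/2$.

A survey asks for more than such a test. The answers are arbitrary, and their sum has to be estimated. A program designed for i.i.d. tosses need not respond linearly when the positive answers are clustered, and it may skip the cluster altogether. Our construction deals with these two difficulties.

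Our lower bounds adapt known methods. For Theorem 2 we use the moment-and-spread argument of Paterson, Peres, Thorup, Winkler and Zwick [18] for the overhang problem, which Florescu, Peres and Rácz [12] applied to controlled diffusion. Theorem 3 belongs to the theory of time-invariant machines begun by Hellman and Cover [13] and surveyed in [3]. Its proof follows Leighton and Rivest [14] in using the Markov chain tree theorem.

## 3 Differential Privacy Preliminaries

We write $[a:b]=[a,b]\cap\mathbb Z$ and $[n]=[1:n]$. The symbol $\log$ denotes the binary logarithm, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. A *sign* is a random variable with values in $\{-1,1\}$. Throughout, $0<\varepsilon\le1$, $0\le\delta\le1$ and $1/0=\infty$.

**Definition 1.** Distributions $\mu^0,\mu^1$ are *$(\varepsilon,\delta)$-close* if $\mu^i(A)\le e^\varepsilon\mu^{1-i}(A)+\delta$ for every event $A$ and both $i\in\{0,1\}$.

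**Example 1** (Randomised response). Put $\beta=\varepsilon/2$. A user holding $x\in\{0,1\}$ sends a sign $Y$ with $\mathbb EY=\beta x$. The two laws of $Y$ are $(\varepsilon,0)$-close, because $1+\beta\le(1-\beta)^{-1}\le1+\varepsilon$.

## 4 Probabilistic Counters — preliminaries

The users hold bits $x_1,\dots,x_N$ and are served in this order. Let $n_t=x_1+\dots+x_t$.

**Definition 2.** A *counter with $S$ states* consists of a random seed $\omega$, stochastic matrices $P^0_{t,\omega},P^1_{t,\omega}$ on $[S]$, and functions $g_{t,\omega}:[S]\to\mathbb R$. It starts at $M_0=1$, draws $M_t$ from $P^{x_t}_{t,\omega}(M_{t-1},\cdot)$, and estimates $n_t$ by $\hat n_t=g_{t,\omega}(M_t)$.

The counter is *homogeneous*, or has no clock, if the matrices and the functions do not depend on $t$. It is *locally $(\varepsilon,\delta)$-private* if the rows $P^0_{t,\omega}(y,\cdot)$ and $P^1_{t,\omega}(y,\cdot)$ are $(\varepsilon,\delta)$-close for all $t,\omega,y$.

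As for branching programs, $\log S$ measures the memory kept between consecutive users. By post-processing, a counter is locally private whenever each user sends one message through a private randomiser. The randomiser may depend on $t$, $\omega$ and $M_{t-1}$.

We fix a relative error $\alpha\in(0,1/2]$ for the rest of the paper.

**Definition 3.** A counter has *error $E$* if, for every $x\in\{0,1\}^N$ and every $t\in[0:N]$,
$$\Pr\big[\,|\hat n_t-n_t|\le\alpha n_t+E\,\big]\ge0.9 .$$
The probability is over the seed and the transitions.

### 4.1 Morris Counter

The Morris Counter with base $1+a$ starts at $z=0$. An increment request raises $z$ by one with probability $(1+a)^{-z}$. After $m$ requests, the estimate $\hat m=((1+a)^z-1)/a$ has mean $m$ and variance $am(m-1)/2$ [11, 15]. Chebyshev's inequality gives the following.

**Fact 1.** For $a=\alpha^2/50$, we have $|\hat m-m|\le\alpha m$ with probability at least $0.99$.

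We freeze this counter once its estimate reaches $2N$, which leaves $O(\alpha^{-2}\ln N)$ states. Freezing does not change $\min\{\hat m,2N\}$, and it preserves Fact 1 for $m\le N$.

### 4.2 Saturating register

A *register of range $b$* compresses a sequence of signs into a single sign.

> **Algorithm 1: Saturating register**
>
> 1. Set $X\leftarrow0$.
> 2. For each input sign $\xi$:
>    - if $X+\xi>b$, report an *overflow*;
>    - if $X+\xi<-b$, report an *underflow*;
>    - otherwise set $X\leftarrow X+\xi$.
> 3. Using fresh randomness, output a sign with mean $X/b$.

Let $f$ be the number of overflows minus the number of underflows. At every moment,
$$X+f=\text{the sum of the signs read so far}.\tag{1}$$

### 4.3 Cascade Counter

Fix $\gamma\in(0,1/3]$, let $N$ be large, and choose an integer $1\le s\le\sqrt N$. Put
$$\lambda=\lceil\ln N\rceil,\quad u=\lceil\lambda^{1/\gamma}\rceil,\quad T=u^2,\quad b=\lambda u,\quad q=2b+1,\quad B=qT .$$
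Let $h$ be the largest integer with $K:=B^h\le N^\gamma$. Define the lengths and weights
$$m_j=s^2B^j,\qquad w_j=\lambda s\,(qb)^j,$$
and let $R$ be the least integer with $m_{Rh}>N$. User $t$ sends the sign $Y_t$ of Example 1.

**Blocks.** For each $j\in[0:Rh]$, cut $[m_{Rh}]$ into consecutive *blocks of level $j$*, each of length $m_j$. A block of level $j\ge1$ has $B$ children of level $j-1$. They form $T$ consecutive *sweeps*, and the children in a sweep have positions $0,\dots,q-1$. For every such block $A$ and every $r\in[T]$, the seed contains an independent uniform shift $\omega_{A,r}\in\mathbb Z_q$.

**Registers.** Every block $A$ has a register, which outputs a sign $\xi(A)$ when the block ends. At level $0$ the register has range $\lambda s$ and reads the $s^2$ messages of the block.

At higher levels the register has range $b$ and reads one sign per sweep. If its content at the start of sweep $r$ is $X$, it *selects* the child at position
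$$I_r=(X+\omega_{A,r})\bmod q\tag{2}$$
and reads the output of that child.

**Stages.** Stage $0$ is level $0$. For $k\in[R]$, stage $k$ consists of the levels $(k-1)h+1,\dots,kh$. Every block whose level is a multiple of $h$ is *active*. Any other block is active if its parent is active and selects it. The server runs only the registers of active blocks.

**Estimate.** An overflow or underflow has weight $1$ at level $0$. At level $j=(k-1)h+i$, where $i\in[h]$, it has weight
$$q^{h-i+1}w_{j-1}.\tag{3}$$
An overflow of weight $v$ in an active block sends $v$ increment requests to a single Morris Counter, chosen as in Fact 1. Underflows are ignored. If $\hat m$ is the current Morris estimate, then $\hat n_t=\min\{\hat m/\beta,N\}$.

Up to logarithmic factors, each level multiplies the length by $b^3$ and the weight by $b^2$. This is the source of the exponent $2/3$.

## 5 Privacy-Preserving Survey in the Local Model

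The survey runs as follows.

1. The server draws and publishes the seed.
2. Each user sends one randomised sign, as in Example 1.
3. The server updates the Cascade Counter and discards the sign.
4. The current estimate may be published at any time.

Users do not need to know the seed, their serial numbers or the state of the counter.

**Adversary.** The Adversary **can**

- read the seed, every message and every state of the server,
- collude with the server and with all users but one.

The Adversary **cannot** see the bit or the private coins of the remaining user. That user's privacy follows from Example 1, for every value of the seed. For accuracy, we assume that the protocol is followed and that the answers are fixed independently of its randomness, including the seed.

## 6 Formulation of main results

### 6.1 Accuracy of the Cascade Counter

**Theorem 1.** For every $\eta\in(0,1]$ there are $C=O(\eta^{-2})$ and $N_0=N_0(\alpha,\eta)$ with the following property. If $N\ge N_0$ and $S\ge(\ln N)^C$, then the Cascade Counter with suitable parameters is locally $(\varepsilon,0)$-private, has at most $S$ states, and has error
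$$\frac{N^\eta}{\varepsilon}\max\left\{\frac{N^{2/3}}{S^{1/3}},\ \sqrt N\right\}.$$
In particular, with a clock and a public seed, $O(\eta^{-2}\log\log N)$ bits suffice for error $N^{2/3+\eta}/\varepsilon$.

The proof is in Section 8.1. Newman's argument [17], given in the appendix, shortens the seed non-constructively.

**Observation 1.** In Theorem 1 the seed can be drawn uniformly from a fixed list of $200N$ values.

### 6.2 Optimal error of general counters

Put
$$\Phi=\min\left\{N,\ \frac1\delta,\ \frac1\varepsilon\max\left\{\frac{N^{2/3}}{S^{1/3}},\sqrt N\right\}\right\}.$$

**Theorem 2.** If $\Phi\ge80$, every locally $(\varepsilon,\delta)$-private counter with $S$ states and error $E$ satisfies $E\ge\Phi/80$. Under the assumptions of Theorem 1, some such counter has error $N^\eta\Phi$.

The proof is in Section 8.2.

### 6.3 Optimal error of homogeneous counters

Put
$$\Psi=\min\left\{N,\ \frac1\delta,\ \frac1\varepsilon\max\left\{\frac NS,\sqrt N\right\}\right\}.$$

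**Theorem 3.** If $\Psi\ge2400$, every homogeneous locally $(\varepsilon,\delta)$-private counter with $S$ states and error $E$ satisfies $E\ge\Psi/2400$. There is a constant $C_\alpha$ such that, for $N\ge3$ and $S\ge C_\alpha(\ln N)^2$, some such counter has error $C_\alpha(\ln N)^2\Psi$.

The proof is in Section 8.3.

## 7 Applications and comparison of counters

Table 1 compares the options for constant $\varepsilon$, $\alpha$ and $\eta$.

| Method | Clock and seed | Bits per counter | Additive error |
|---|---|---|---|
| Exact sum of the responses | not needed | $\log N+O(1)$ | $O(\sqrt N)$ |
| Any homogeneous counter | no clock | $O(\log\log N)$ | at least $N/(\log N)^{O(1)}$ |
| Cascade Counter | used | $O(\log\log N)$ | $O(N^{2/3+\eta})$ |
| Any counter | allowed | $O(\log\log N)$ | at least $N^{2/3}/(\log N)^{O(1)}$ |

*Table 1: Locally $(\varepsilon,0)$-private counting.*

The clock itself takes $\log N$ bits. Thus the Cascade Counter saves memory when serial numbers are supplied externally, or when many counters run together.

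**Example 2.** Consider a survey with $d$ questions, as in [4, Example 5], where each answer is protected with a constant parameter $\varepsilon$. Fix $\eta<1/3$. One clock and one seed serve all the questions. By Observation 1, a total of
$$2\log N+O(d\log\log N)$$
bits gives error $N^{2/3+\eta}/\varepsilon$ for each question separately. By Theorem 3, $d$ separate homogeneous counters of the same accuracy need $d\,((1/3-\eta)\log N-O(1))$ bits.

The comparison is asymptotic. Our constants are large, and we claim no saving for surveys of realistic size.

## 8 Proofs

### 8.1 Main Theorem for the Cascade Counter (Theorem 1)

**Roadmap of the proof.** There are four phases.

1. Memory phase: a stage has to store only one of its registers (Lemma 1).
2. Positivity phase: with high probability there is no underflow (Lemmas 2 and 3).
3. Conservation phase: in expectation, a stage loses none of its input (Lemma 4).
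4. Error phase: the net weight of the overflows is close to $\beta n_t$ (Lemma 5).

Set $\gamma=\eta/3$. We first record some estimates for large $N$. Since $B$ is polylogarithmic, $K\ge N^{\gamma/2}$. Since $m_{(R-1)h}\le N$, it follows that
$$1\le R\le1+2/\gamma,\qquad m_{Rh}\le N^2 .$$
Also $b/T=\lambda/u\le1/2$. From $q\le3b$ we get $(qb)^{3/2}\le\sqrt3\,qb^2=\sqrt3\,\lambda^2B$. As $B\ge\lambda^{2/\gamma}$, this gives
$$qb\le\lambda^2B^{2/3}\le B^{2/3+\gamma}.$$
Consequently, whenever $m_j\le N$,
$$w_j\sqrt{\frac N{m_j}}\le\lambda s\left(\frac{m_j}{s^2}\right)^{2/3+\gamma}\left(\frac N{m_j}\right)^{2/3+\gamma}\le\lambda N^{2/3+\gamma}s^{-1/3}=:W.\tag{4}$$

#### Memory phase

**Lemma 1.** The Cascade Counter can be implemented with $s(\ln N)^C$ states, where $C=3+(4+1/\gamma)(1+2/\gamma)$.

*Proof.* Fix a stage $k\ge1$ and a time $t$. Let $A_1\subset\dots\subset A_h$ be the blocks of this stage which contain $t+1$. The active ones are $A_i,\dots,A_h$ for some $i\in[h]$.

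To continue the computation, it suffices to know $i$ and two things about each active block. One is the content of its register. The other is a flag saying whether the register has already read a sign in the current sweep.

Let $i'>i$. The block $A_{i'}$ has selected $A_{i'-1}$ and is waiting for its output, so its flag is *no*. The position of $A_{i'-1}$ in its sweep is determined by $t$. By (2), the content of the register of $A_{i'}$ is therefore determined modulo $q$ by $t$ and $\omega$. The content lies in $[-b:b]$ and $q=2b+1$, so it is determined exactly.

Hence the stage stores only $i$, together with the content and the flag of $A_i$. This takes $2hq$ states. Including level $0$ and the Morris Counter, the number of states is
$$(2\lambda s+1)\,(2hq)^R\cdot O(\alpha^{-2}\ln N).$$
For large $N$ we have $2hq\le(\ln N)^{4+1/\gamma}$, and the claim follows. ∎

#### Positivity phase

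For the analysis, extend the input by zeros to length $m_{Rh}$, and run the registers of *all* blocks. This does not affect the active ones.

**Lemma 2.** Suppose that a register of range $b'$ reads $T'$ independent signs with non-negative means. Then its output has non-negative mean, and the probability of an underflow is at most $2\exp(-b'^2/(2T'))$.

*Proof.* Couple the inputs $\xi_r$ with independent fair signs $\xi_r^0\le\xi_r$. The update $X\mapsto\max\{-b',\min\{b',X+\xi\}\}$ is non-decreasing in $X$ and in $\xi$. Hence the contents satisfy $X_r\ge X_r^0$ for all $r$. By symmetry $\mathbb EX^0_{T'}=0$, which proves the first claim.

An underflow at step $r$ means that $X_{r-1}=-b'$ and $\xi_r=-1$, so it is also an underflow of the fair run. The fair run can underflow only if its partial sums leave $[-b':b']$. The maximal form of Hoeffding's inequality gives the bound. ∎

**Lemma 3.** For every block of level $j\ge1$, the positions $I_1,\dots,I_T$ are independent and uniform, and they are independent of the messages and of all randomness at levels below $j$. With probability at least $0.99$, no register underflows.

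*Proof.* Fix the messages and the randomness of the lower levels. The content of the register before sweep $r$ then depends only on $\omega_{A,1},\dots,\omega_{A,r-1}$. So (2) defines a bijection of $\mathbb Z_q^T$ taking the shifts to the positions. This proves the first claim.

Outputs of different blocks of one level are independent, since they depend on disjoint sets of independent variables. We show by induction on the level that every register reads independent signs with non-negative means. This holds at level $0$.

At a higher level, the outputs of the children have non-negative means by Lemma 2. By the first claim, the register reads one uniformly chosen output from each sweep, and the choices are independent of each other and of the outputs. This completes the induction.

By Lemma 2, each register underflows with probability at most $2e^{-\lambda^2/2}$. There are at most $2N^2$ blocks, and $4N^2e^{-\lambda^2/2}\le0.01$ for large $N$. ∎

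#### Conservation phase

Fix a stage $k\ge1$ and write $w=w_{(k-1)h}$. The *inputs* of the stage are the outputs of the blocks of level $(k-1)h$. Let $\mathcal G$ be generated by the messages and all randomness at levels up to $(k-1)h$.

For a block $A$ of level $j\in[(k-1)h:kh]$, let $H(A)$ be $w$ times the sum of the inputs inside $A$. Let $f(A)$ be the number of overflows minus the number of underflows in the register of $A$. Put $F(A)=0$ if $j=(k-1)h$, and otherwise
$$F(A)=qw_{j-1}f(A)+q\sum_{A'\text{ selected by }A}F(A').$$
Unrolling this recursion produces the weights (3). So, for $A$ of level $kh$, the number $F(A)$ is the weight of the overflows minus the weight of the underflows in the active blocks of stage $k$ inside $A$.

**Lemma 4.** For a block $A$ of level $kh$, put
$$D(A)=F(A)+w_{kh}\,\xi(A)-H(A).$$
Given $\mathcal G$, these variables are independent and have mean zero. The total weight of all overflows and underflows in the active blocks of stage $k$ inside $A$ is at most $2Kw$, and $|D(A)|\le4Kw$.

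*Proof.* We show by induction on the level $j\in[(k-1)h:kh]$ that
$$\mathbb E\big[F(A)+w_j\xi(A)\mid\mathcal G\big]=H(A).$$
For $j=(k-1)h$ this is the definition of $H$. For larger $j$, let $X$ be the final content of the register of $A$. Averaging over the last step of Algorithm 1 replaces $w_j\xi(A)$ by $w_jX/b=qw_{j-1}X$. By (1),
$$F(A)+qw_{j-1}X=q\sum_{A'\text{ selected by }A}\big(F(A')+w_{j-1}\xi(A')\big).$$
By Lemma 3, each child is selected with probability $1/q$, independently of $\mathcal G$, $F(A')$ and $\xi(A')$. By induction, the conditional mean of the right-hand side is the sum of $H(A')$ over all children, which is $H(A)$.

Conditional independence holds because different blocks of level $kh$ use disjoint randomness in stage $k$.

Inside a block of level $kh$ there are $T^{h-i}$ active blocks of level $(k-1)h+i$. Each reads $T$ signs, and the weight (3) equals $q^hb^{i-1}w$. The total weight is thus at most
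$$\sum_{i=1}^hT^{h-i+1}q^hb^{i-1}w=Kw\sum_{i=1}^h(b/T)^{i-1}\le2Kw .$$
Finally, $w_{kh}=(qb)^hw\le Kw$ and $|H(A)|\le Kw$. ∎

The bound on $D(A)$ is the reason for using several stages. A single stage could skip a large cluster of positive answers. In the cascade, the error made in one block is only $O(K)$ times the weight of one input.

#### Error phase

Fix $t\le N$. Let $F_k$ be the weight of the overflows minus the weight of the underflows in the active blocks of stage $k$, up to time $t$. Put $F=F_0+\dots+F_R$.

**Lemma 5.** $\|F-\beta n_t\|_2\le10RKW$.

*Proof.* Let $\Sigma_{-1}=Y_1+\dots+Y_t$. For $k\in[0:R]$, let $\Sigma_k$ be $w_{kh}$ times the sum of the outputs of the blocks of level $kh$ completed by time $t$. Put $\Delta_k=F_k+\Sigma_k-\Sigma_{k-1}$. Since $m_{Rh}>N$, we have $\Sigma_R=0$, and so
$$F-\beta n_t=(\Sigma_{-1}-\beta n_t)+\sum_{k=0}^R\Delta_k .$$
The first term has norm at most $\sqrt N\le W$.

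Consider $\Delta_0$. By (1), a completed block of level $0$ with final content $X$ contributes $\lambda s\,\xi(A)-X$. These contributions are independent and centred, with variance at most $(\lambda s)^2$. The unfinished block contributes at most $\lambda s$ in absolute value. By (4) with $j=0$,
$$\|\Delta_0\|_2\le\lambda\sqrt N+\lambda s\le2W .$$

Now let $k\ge1$ and $w=w_{(k-1)h}$. A completed block $A$ of level $kh$ contributes $D(A)$ to $\Delta_k$. The unfinished one contributes at most $2Kw+Kw$ in absolute value. Lemma 4 and (4) give
$$\|\Delta_k\|_2\le4Kw\sqrt{N/m_{kh}}+3Kw\le7Kw\sqrt{N/m_{(k-1)h}}\le7KW .$$
The sum of all these bounds is $(7RK+3)W\le10RKW$. ∎

*Proof of Theorem 1.* Privacy follows from Example 1. Let $m$ be the number of requests sent to the Morris Counter by time $t$, and let $\hat m$ be its estimate without freezing. Each of the following events has probability at least $0.99$:

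- $m=F$, by Lemma 3;
- $|F-\beta n_t|\le100RKW$, by Lemma 5 and Chebyshev's inequality;
- $|\hat m-m|\le\alpha m$, by Fact 1, since the coins of the Morris Counter are independent of $m$.

When all three hold, $|\hat m-\beta n_t|\le\alpha\beta n_t+200RKW$. Freezing does not change $\hat n_t$, and truncation at $N$ does not increase the error. Thus, with probability at least $0.97$,
$$|\hat n_t-n_t|\le\alpha n_t+\frac{400R\lambda\,N^{2/3+2\gamma}}{\varepsilon\,s^{1/3}}.\tag{5}$$

Choose $s=\lfloor\min\{S/(\ln N)^C,\sqrt N\}\rfloor\ge1$. By Lemma 1 there are at most $S$ states. Moreover, $s\ge\frac12(\ln N)^{-C}\min\{S,\sqrt N\}$. After substituting this into (5), the constant and logarithmic factors are at most $N^\gamma$ for large $N$. Since $3\gamma=\eta$, the theorem follows. ∎

### 8.2 Optimal error of general counters (Theorem 2)

We compare the zero input with independent Bernoulli$(p)$ answers. The next lemma, proved in the appendix, removes $\delta$.

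**Lemma 6.** If $\mu^0,\mu^1$ are $(\varepsilon,\delta)$-close distributions on $[S]$, then some distribution within total variation distance $\delta$ of $\mu^1$ is $(\varepsilon,0)$-close to $\mu^0$.

Apply it to every row of every matrix $P^1_{t,\omega}$, and call the result the *purified* counter. This counter is locally $(\varepsilon,0)$-private and behaves like the original on the zero input. On Bernoulli$(p)$ answers, the two can be coupled so that they agree up to time $N$ with probability at least $1-pN\delta$. Purification preserves homogeneity.

**Lemma 7.** Fix the seed of a locally $(\varepsilon,0)$-private counter with $S$ states. Let $\pi_{t,\theta}$ be the law of $M_t$ on Bernoulli$(\theta)$ answers, and let $G=\min\{(SN)^{1/3},\sqrt N\}$. Then
$$d_{TV}(\pi_{N,0},\pi_{N,p})\le2p\varepsilon G .$$

*Proof.* Put $\kappa=e^\varepsilon-1\le2\varepsilon$ and fix $\theta$. The states form a Markov chain with matrices $P_t^\theta=(1-\theta)P_t^0+\theta P_t^1$, whose supports do not depend on $\theta$. Define
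$$V_t=\frac{\partial_\theta\pi_{t,\theta}(M_t)}{\kappa\,\pi_{t,\theta}(M_t)},\qquad\zeta_t=\frac{(P_t^1-P_t^0)(M_{t-1},M_t)}{\kappa\,P_t^\theta(M_{t-1},M_t)} .$$
Privacy gives $|\zeta_t|\le1$. Rows sum to one, so $\mathbb E[\zeta_t\mid M_{t-1}]=0$. Differentiating $\pi_{t,\theta}=\pi_{t-1,\theta}P_t^\theta$ yields
$$V_t=\mathbb E[V_{t-1}+\zeta_t\mid M_t],\qquad V_0=0 .$$

For $k\in\mathbb Z$, let $\varphi_t(k)=\mathbb E|V_t-k|$. Among centred variables in $[-1,1]$, a fair sign maximises the mean of every convex function. Together with Jensen's inequality, this gives
$$\varphi_t(k)\le\tfrac12\big(\varphi_{t-1}(k-1)+\varphi_{t-1}(k+1)\big).\tag{6}$$
Let $\Gamma_t$ be the set of integers at distance less than $1$ from some possible value of $V_{t-1}$. Then $|\Gamma_t|\le2S$. For $k\notin\Gamma_t$, the right-hand side of (6) equals $\varphi_{t-1}(k)$.

Consider a walk on $\mathbb Z$ with $Z_0=0$. At time $t$ it takes a fair $\pm1$ step if $Z_{t-1}\in\Gamma_t$, and stays in place otherwise. Let $\psi_t(k)=\mathbb E|Z_t-k|$. For $k\notin\Gamma_t$ we have $\psi_t(k)=\psi_{t-1}(k)$. For $k\in\Gamma_t$ we have
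$$\psi_t(k)=\psi_{t-1}(k)+\Pr[Z_{t-1}=k]=\tfrac12\big(\psi_{t-1}(k-1)+\psi_{t-1}(k+1)\big).$$
By induction, $\varphi_t\le\psi_t$. Hence $\mathbb E|V_N|\le\sigma$, where
$$\sigma^2=\mathbb EZ_N^2=\sum_{t=1}^N\sum_{k\in\Gamma_t}\Pr[Z_{t-1}=k]\le N .$$

Following [18], take an independent copy $Z'$ of the walk. The process $|Z_t-Z_t'|$ is a submartingale. Its conditional mean increment is $1$ when $Z_{t-1}=Z'_{t-1}\in\Gamma_t$. Therefore
$$\sum_{t=1}^N\sum_{k\in\Gamma_t}\Pr[Z_{t-1}=k]^2\le\mathbb E|Z_N-Z_N'|\le\sqrt2\,\sigma .$$
The double sum has at most $2SN$ terms. By the Cauchy–Schwarz inequality, $\sigma^4\le2SN\sqrt2\,\sigma$, that is, $\sigma\le\sqrt2\,(SN)^{1/3}$.

We conclude that $\|\partial_\theta\pi_{N,\theta}\|_1=\kappa\,\mathbb E|V_N|\le2\sqrt2\,\varepsilon G$. Integrating over $\theta\in[0,p]$ and dividing by two proves the lemma. ∎

*Proof of Theorem 2.* Suppose that $E<\Phi/80$, and put $p=\Phi/(10N)$. Then $pN\delta\le0.1$. Since $\Phi\le N/(\varepsilon G)$, also $2p\varepsilon G\le0.2$.

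On the zero input, $\Pr[\hat n_N>E]\le0.1$. Apply Lemma 7 to the purified counter and average over the seed. For the original counter on Bernoulli$(p)$ answers, we obtain
$$\Pr[\hat n_N>E]\le0.1+0.2+0.1=0.4 .$$

On the other hand, $pN\ge8$. By Chebyshev's inequality, $n_N\ge pN/2=\Phi/20$ with probability at least $1/2$. For each such input, with probability at least $0.9$ we have $\hat n_N\ge n_N/2-E>E$. Hence $\Pr[\hat n_N>E]\ge0.45$, a contradiction.

For the upper bound, we treat the three terms of $\Phi$ separately. The constant estimate $0$ has error $N$, and Theorem 1 covers the third term.

For the term $1/\delta$, let a user holding $1$ send an increment request with probability $\delta$, and let other users send none. This is $(0,\delta)$-private. By Chebyshev's inequality, with probability at least $0.99$ the number $m$ of requests satisfies
$$|m/\delta-n_t|\le10\sqrt{n_t/\delta}\le\frac{\alpha n_t}4+\frac{100}{\alpha\delta}.$$
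Use Fact 1 with $\alpha/2$ in place of $\alpha$, and output $\hat m/\delta$. This counter is homogeneous, has $O(\alpha^{-2}\ln N)$ states, and has error $200/(\alpha\delta)$. For large $N$, that is at most $N^\eta/\delta$. ∎

### 8.3 Optimal error of homogeneous counters (Theorem 3)

We use the following classical result.

**Fact 2** (Markov chain tree theorem, see [14]). In a finite irreducible chain, the stationary probability of a state $y$ is proportional to the sum, over spanning trees directed towards $y$, of the product of the transition probabilities on the edges of the tree.

*Proof of the lower bound.* If $S\ge\sqrt N$, then $\Psi=\Phi$ and Theorem 2 applies. So let $S<\sqrt N$, and suppose that $E<\Psi/2400$. Put $p=\Psi/(10N)$. Then $p\varepsilon S\le0.1$ and $pN\delta\le0.1$.

Run the counter for an independent random time $\tau$, where $\Pr[\tau=t]=(1-\rho)\rho^t$ for $t\ge0$ and $\rho=e^{-3/N}$. Since $N\ge2400$,
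$$\Pr[\tau>N]\le0.05,\qquad\Pr[N/30\le\tau\le N]\ge0.85 .$$
On the zero input we therefore have $\Pr[\hat n_\tau>E]\le0.15$.

Fix the seed and consider the purified counter on Bernoulli$(\theta)$ answers. The law $\nu_\theta$ of $M_\tau$ is stationary for the chain which follows $P^\theta$ with probability $\rho$ and otherwise returns to state $1$. This chain is irreducible on the states reachable from $1$, and these states do not depend on $\theta$.

Changing $\theta$ from $0$ to $p$ multiplies each transition probability by a factor between
$$1-p+pe^{-\varepsilon}\ge e^{-p\varepsilon}\qquad\text{and}\qquad1-p+pe^\varepsilon\le e^{2p\varepsilon}.$$
A spanning tree has fewer than $S$ edges, so Fact 2 gives $\nu_p\le e^{3p\varepsilon S}\nu_0\le e^{0.3}\nu_0$.

The estimate depends only on the state and the seed. Averaging over the seed and returning to the original counter, on Bernoulli$(p)$ answers we get
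$$\Pr[\hat n_\tau>E,\ \tau\le N]\le0.15\,e^{0.3}+0.1<0.31 .$$

Now condition on a value $\tau\in[N/30,N]$. Then $p\tau\ge\Psi/300\ge8$, so $n_\tau\ge\Psi/600$ with probability at least $1/2$. In that case an accurate estimate is at least $\Psi/1200-E>E$. The probability above is thus at least $0.85\cdot0.5\cdot0.9>0.38$, a contradiction. ∎

*Proof of the upper bound.* The terms $N$ and $1/\delta$ were attained by homogeneous counters in Section 8.2. For the third term, feed all the signs $Y_t$ to one register of range $b\le\sqrt N$, which is never reset. Count its overflows $m^+$ and underflows $m^-$ with two Morris Counters, and output $(\hat m^+-\hat m^-)/\beta$. This takes $O(b\,\alpha^{-4}(\ln N)^2)$ states.

In a run on fair signs, the mean increment of $X^2$ is $1$ when $|X|<b$, and $\frac12-b$ when $|X|=b$. Since $\mathbb EX_t^2\ge0$, the expected number of steps made from $\pm b$ is at most $N/b$. The coupling from Lemma 2 now gives $\mathbb Em^-\le N/b$ on every input.

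Hence, with probability at least $0.96$, both Morris estimates are accurate, $m^-\le100N/b$, and $|Y_1+\dots+Y_t-\beta n_t|\le10\sqrt N$. By (1),
$$|m^+-m^--\beta n_t|\le b+10\sqrt N\le11N/b .$$
It follows that
$$|\hat m^+-\hat m^--\beta n_t|\le\alpha(m^++m^-)+11N/b\le\alpha\beta n_t+122N/b .$$
The error is at most $244N/(\varepsilon b)$. Taking the largest $b\le\sqrt N$ permitted by $S$ completes the proof. ∎

## 9 Conclusions and Future Work

Under pure privacy with constant $\varepsilon$, the memory saving of [4] extends to the local model at a definite price. With a clock and a public seed, $O(\log\log N)$ bits allow every error exponent above $2/3$ and none below it. Without a clock, they allow no exponent below $1$.

Two questions remain open. First, our proof needs the seed to make the selected blocks independent of the data. We do not know whether a clock and private coins suffice, or whether accuracy can be kept when the answers are chosen after the seed is seen. Second, the bounds of Theorem 2 differ by a factor $N^\eta$. We do not know whether error $N^{2/3}(\log N)^{O(1)}/\varepsilon$ is possible with $O(\log\log N)$ bits.

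## A Technical Lemmas and Proofs

*Proof of Lemma 6.* Move each number $\mu^1(y)$ to the nearest point of the interval $[e^{-\varepsilon}\mu^0(y),\,e^\varepsilon\mu^0(y)]$. Let $a$ be the total mass removed and $a'$ the total mass added. Closeness gives $a,a'\le\delta$.

If the resulting mass exceeds $1$, lower the entries which exceed $\mu^0$ towards $\mu^0$ until the mass is $1$. If it is below $1$, raise the entries which are below $\mu^0$ in the same way. All entries stay in their intervals. The total $\ell_1$ change is at most $a+a'+|a-a'|\le2\delta$. ∎

*Proof of Observation 1.* For each pair $(x,t)$, inequality (5) holds with probability at least $0.97$. Draw $200N$ seeds independently. By Hoeffding's inequality, the average of their success probabilities for a given pair falls below $0.9$ with probability at most
$$\exp(-2\cdot0.07^2\cdot200N)=e^{-1.96N}.$$
There are $(N+1)2^N<e^{1.96N}$ pairs, so some list works for all of them. Privacy and the bound on the number of states hold for every seed. ∎
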